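\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{A Coding Theorem for Long Reed--Solomon Codes with Arbitrary Binary Labelings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Ma proved that sub-field images of generalized Reed--Solomon (RS) codes, with random multipliers and a random shift, achieve the symmetric capacity. We show that on binary-input memoryless channels one needs no randomness, no channel symmetry and no linearity of the image. Take an RS code over $\F_{2^m}$ with any $n\ge 2^{(1-\delta)m}$ evaluation points, and map its symbols to $m$-bit words by arbitrary bijections, one for each position. At every fixed rate below the symmetric capacity, and for small enough $\delta>0$, the frame error rate under maximum-likelihood (ML) decoding is $e^{-\Omega(n)}$. In particular, every binary image in the ensemble of Zheng and Ma achieves the symmetric capacity. With labels of constant weight, explicit RS codes achieve the Shannon capacity of every binary-input memoryless channel. The proof combines interpolation on algebraic varieties with an inequality between the reciprocals of the conditional entropies of a binary variable. The statement for arbitrary labelings is false for ternary inputs, and also for $n=2^{m/2}$. For long codes with linear labelings, it extends to symmetric channels of every prime input size.
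\end{abstract}

\section{Introduction}
A Reed--Solomon (RS) code is defined over a large field, but its symbols are usually sent as blocks of bits. The optimal minimum distance of the code says little about how this binary code behaves near the Shannon limit. Zheng and Ma~\cite{ZM} asked whether RS codes achieve capacity, and proved that the $p$-ary images of some generalized RS codes achieve the symmetric capacity. They take a field just large enough for the code length and average over the multipliers, a permutation and a shift. Like the earlier analysis of random inner codes by Thommesen~\cite{Thommesen}, this identifies no particular code. It also leaves open how much of the performance is due to the RS code and how much to the randomization. For binary inputs, we show that the RS code alone suffices: no relabeling of the symbols of a long RS code can prevent it from achieving the symmetric capacity.

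Capacity theorems for Reed--Muller codes rely on their automorphisms~\cite{KKMPSU,RP,AS}, and their usual extensions to asymmetric channels use a random coset or random scrambling~\cite{PKCR}. Achieving capacity on the erasure channel guarantees, for a binary linear code on a symmetric channel, only the rates below one minus the Bhattacharyya parameter~\cite{HKMU}. An arbitrarily labeled RS code is in general not linear and has no useful automorphisms, so these methods do not apply to it.

We start instead from interpolation with hidden derivatives, which Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} used to list decode RS codes over prime fields up to capacity; see also~\cite{Jeronimo,HKS}. Two obstacles arise here. First, a noisy binary channel leaves $q^{\Omega(1)}$ plausible values for each symbol of $\F_q$. Second, in small characteristic such lists can contain $q^{\Omega(n)}$ codewords at any positive rate, as the sub-field subcodes of Guruswami and Rudra~\cite{GR} show. Hence a worst-case bound on the list size cannot give the theorem.

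Our approach is to place the candidate messages on an algebraic variety that is almost determined by the channel output and also almost determined by the message. Interpolation on this variety, in the spirit of the determinant method~\cite{BP}, limits the information that the channel carries about a symbol once the variety is known. A binary-input channel carries more than this limit, so the variety must reveal part of each symbol. Repeating the step removes almost all the uncertainty. The contributions are the following.
\begin{itemize}
\item Coding theorem: In fixed characteristic and for lengths $n\ge q^{1-\delta}$, RS codes achieve the mutual information of any binary-input memoryless channel under any input distribution. The labels need only have the right average weight and be nearly as numerous as that weight allows (Theorems~\ref{thm:main} and~\ref{thm:special}).
\item Entropy inequality: For a binary variable, conditionally independent observations increase the reciprocal of the conditional entropy superadditively (Lemma~\ref{lem:recip}).
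\item Other alphabets and lengths: For linear labelings, the theorem holds on symmetric channels of any prime input size (Theorem~\ref{thm:prime}). For arbitrary labelings, it fails for ternary inputs and for $n=\sqrt q$ (Examples~\ref{ex:ternary} and~\ref{ex:short}).
\end{itemize}
All results concern maximum-likelihood (ML) decoding, and no efficient decoder is claimed.

Section~II describes the model and states the coding theorem, which is proved in Section~III. Section~IV treats nonbinary inputs and the limits of the theorem. Section~V concludes.

Notation: Entropies are in nats unless stated otherwise, $H_b$ is the binary entropy function, and $\xi^+=\max(\xi,0)$. The $j$-th Hasse derivative of a rational function $f(x)$ is $f^{[j]}$. The $j$-th unit vector is $\bm 1_j$.

\section{The System Model and the Coding Theorem}
\subsection{Labeled RS Codes}
Fix a prime $p$ and let $q$ be a power of $p$. Let $\cA\subseteq\F_q$ be a set of $n$ evaluation points, and let $\cP_k$ be the set of polynomials in $\F_q[x]$ of degree less than $k$, where $k<n$. A \emph{labeling} over a finite alphabet $\cX$ is a family of injective maps $\phi_a:\F_q\to\cX^m$, $a\in\cA$. The \emph{labeled RS code} encodes $f\in\cP_k$ as
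\[
\big(\phi_a(f(a))\big)_{a\in\cA}\in\cX^N,\qquad N=nm .
\]
Distinct codewords differ in more than $n-k$ positions. For $q=p^m$, the $p$-ary image of a generalized RS coset code is obtained by letting $\phi_a(c)$ be the coordinate vector of $v_ac+s_a$, where $v_a\neq0$ is the multiplier and $s_a$ is the shift.

\subsection{System Model}
A uniformly distributed message $F\in\cP_k$ is encoded and sent through $N$ uses of a memoryless channel $W$ with input alphabet $\cX$. The frame error rate (FER) is the probability that the ML estimate differs from $F$.

\begin{theorem}\label{thm:main}
Fix a prime $p$, a binary-input memoryless channel, and an input $X$ with $\Pr\{X=1\}=P\in(0,1)$ and output $Y$. Let $0<R<I(X;Y)/H(X)$. There are $\delta,\gamma>0$ and $n_0$ such that $\mathrm{FER}\le e^{-\gamma n}$ for every labeled RS code with $n\ge n_0$ and $k=\lceil Rn\rceil$ that satisfies the following conditions:
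\begin{enumerate}
\item $n\ge q^{1-\delta}$;
\item $\ln q\ge (H(X)-\delta)m$;
\item the overall fraction of ones in the labels $\phi_a(c)$, $a\in\cA$, $c\in\F_q$, is within $\delta$ of $P$.
\end{enumerate}
\end{theorem}
Such a code carries at least $R(H(X)-\delta)$ nats per channel use, which can be made arbitrarily close to $I(X;Y)$.

\section{Proof of Main Coding Theorem}
\subsection{An Entropy Inequality for Binary Inputs}
The following lemma plays the role that Mrs.~Gerber's lemma~\cite{WZ} plays for the binary symmetric channel. It is the only lemma that requires a binary input.

\begin{lemma}\label{lem:recip}
Let $X$ be binary and let $Y$ be its output through a channel with finitely many outputs, positive transition probabilities and distinct rows. If $E$ is independent of $Y$ given $X$, and $H(X|E)>0$, then
\[
\frac1{H(X|E,Y)}\ \ge\ \frac1{H(X|E)}+\frac1{H(X|Y)}-\frac1{H(X)} .
\]
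\end{lemma}
\begin{proof}
For the prior $\Pr\{X=1\}=t$, let $\varphi(t)=H(X)$, $\psi(t)=H(X|Y)$ and $\Psi=\varphi\psi/(\varphi-\psi)$, with $\Psi(0)=\Psi(1)=0$. It suffices to show that $\Psi$ is concave. Indeed, $\psi=(1/\varphi+1/\Psi)^{-1}$ is concave and increasing in the pair $(\varphi,\Psi)$. Averaging over the posterior given $E$ then yields $H(X|E,Y)\le(1/H(X|E)+1/\Psi(t))^{-1}$, which is the claim.

Let $U=\Pr\{X=1|Y\}$, $s=t(1-t)$, $\ell_1=-\ln t$ and $\ell_0=-\ln(1-t)$. Put
\[
r_1=\frac{\E[-\ln U\,|X=1]}{\ell_1},\qquad r_0=\frac{\E[-\ln(1-U)\,|X=0]}{\ell_0},\qquad \sigma=\frac{\E[U(1-U)]}{s}.
\]
Since $\ell_i(1-r_i)$ is the divergence of $W(\cdot|i)$ from the law of $Y$, we have $0\le r_i\le1$. By symmetry, assume $\Delta=r_1-r_0\ge0$. With $\omega_1=t\ell_1/\varphi$ and $\omega_0=1-\omega_1$, the ratio $r=\psi/\varphi$ equals $\omega_0r_0+\omega_1r_1$. Differentiation gives $\varphi''=-1/s$, $\psi'=\ell_1r_1-\ell_0r_0$, $\psi''=-\sigma/s$ and $r'=\ell_0\ell_1\Delta/\varphi^2$. From $\Psi=\varphi r/(1-r)$ we obtain
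\begin{equation}\label{eq:second}
s(1-r)^3\Psi''=2\frac{\ell_0\ell_1}{\varphi}\,\omega_0\omega_1\Delta^2-(1-r)(\sigma-r^2).
\end{equation}

The function $g(u)=u\ln^2u/(1-u)$ is concave on $(0,1)$, because
\[
g''(u)=\frac{2(1-u+u\ln u)(1-u+\ln u)}{u(1-u)^3}\le0 .
\]
By the Cauchy--Schwarz and Jensen inequalities, $(t\ell_1r_1)^2=(\E[U\ln U])^2\le s\sigma g(t)$, that is, $\sigma\ge r_1^2$. Hence
\begin{equation}\label{eq:F1}
\sigma-r^2\ge\omega_0\Delta(r_1+r)\ge2\omega_0\omega_1\Delta r_1 .
\end{equation}

Next, let $j(v)=v\ln v-v+1$ and
\[
G(u)=u\ln\frac ut+(1-u)\ln\frac{1-u}{1-t}-\ell_1\,j\Big(\frac{1-u}{1-t}\Big).
\]
Then $G(t)=G'(t)=G(1)=0$ and $G''(u)=(1/u-1/u_*)/(1-u)$, where $u_*=(1-t)/\ell_1\in[t,1]$. So $G\ge0$ on $[0,u_*]$ by convexity, and then on $[u_*,1]$ by concavity. The inequality $\E G(U)\ge0$ reads
\begin{equation}\label{eq:F2}
\varphi\,(1-r)\ge\ell_0\ell_1(1-r_0).
\end{equation}
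Multiplying \eqref{eq:F1} and \eqref{eq:F2}, and using $r_1(1-r_0)\ge\Delta$, shows that \eqref{eq:second} is at most zero.
\end{proof}

\subsection{Interpolation on a Variety}
In this and the next two subsections, $R$ stands for $k/n$ and stays in a fixed compact subinterval of $(0,1)$. The length $n$ is large, and all estimates are uniform in $q$ and $\cA$. Put
\[
\Lambda=\ln n,\qquad d=\lfloor n/\Lambda^{20}\rfloor,\qquad t_0=\lfloor d/\Lambda^{10}\rfloor,\qquad M=\lceil e^{\Lambda^2}\rceil .
\]
For a nonempty $L\subseteq\cP_k$, write $L(a)=\{f(a):f\in L\}$ and $\ell(L)=\frac1n\sum_a\ln|L(a)|$.

Let $\K=\F_q(x)$ and $\Pi=\prod_{a\in\cA}(x-a)$. For $f\in\cP_k$ and $0\le j<d$, define
\[
J_j(f)=\Pi^{j+1}\,(f/\Pi)^{[j]} .
\]
These maps are additive, $J_0(f)=f$, and they have three further properties.
\begin{itemize}
\item[(J1)] $J_j(f)=\Pi^jf^{[j]}+\sum_{i<j}b_{ij}\Pi^if^{[i]}$, where the $b_{ij}\in\F_q[x]$ do not depend on $f$. This is the product rule.
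\item[(J2)] $\deg J_j(f)\le n(j+R)$, since differentiation does not increase the degree of a rational function.
\item[(J3)] The residue of $J_j(f)$ modulo $(x-a)^{j+1}$ depends on $f$ only through $f(a)$. Indeed, partial fractions give $J_j(f)=(-1)^j\sum_a\frac{f(a)}{\Pi'(a)}\big(\frac{\Pi}{x-a}\big)^{j+1}$.
\end{itemize}
We view the monomials $J^{\bm e}=\prod_jJ_j^{e_j}$ as functions of $f$. A set $\cD$ of exponent vectors is \emph{independent on $L$} if its monomials are linearly independent over $\K$ as functions on $L$.

For $0<z<1$ and a function $D$ on $\mathbb Z$ that vanishes for $r\le0$, write $\langle D\rangle=z^{-1}(1-z)^2\sum_rD(r)z^r$. For $\xi\ge0$ we have $\langle(r-\xi)^+\rangle\ge z^\xi$, with equality at integers $\xi$.

\begin{lemma}\label{lem:count}
Let $\cD\ne\emptyset$ be independent on $L$. Suppose that the $\F_q[x]$-linear combinations of its monomials, as functions on $L$ reduced modulo $(x-a)^r$, form an $\F_q$-space of dimension at most $D_a(r)$, where $\langle D_a\rangle<\infty$. Then
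\[
\sum_{\bm e\in\cD}z^{\sum_j(j+R)e_j}\le z^{-1}\prod_a\langle D_a\rangle^{1/n}.
\]
\end{lemma}
\begin{proof}
Let $G=\prod_a\langle D_a\rangle^{1/n}$, and let $s_a$ be the least integer with $z^{-s_a}\langle D_a\rangle\ge G$. Then $z^{-s_a}\langle D_a\rangle\le G/z$ and $\sum_as_a\ge0$. Put $\xi_{\bm e}=\sum_j(j+R)e_j$. The functions $\sum_{\bm e}b_{\bm e}(x)J^{\bm e}$ with $\deg b_{\bm e}<n(r-\xi_{\bm e})$ take values of degree less than $nr$, by (J2). They are therefore determined by their residues modulo the powers $(x-a)^{(r+s_a)^+}$. Comparing dimensions gives $n\sum_{\bm e}(r-\xi_{\bm e})^+\le\sum_aD_a(r+s_a)$. Multiply by $z^{r-1}(1-z)^2$ and sum over $r\in\mathbb Z$.
\end{proof}

We identify $f$ with the point $(J_0(f),\dots,J_{d-1}(f))$ of $\overline{\K}^d$. A \emph{variety} is an irreducible closed subset of this space. A variety $V$ is \emph{saturated by $L$} if every polynomial of degree at most $M^2$ that vanishes on $L\cap V$ vanishes on $V$. A set $B\subseteq\{0,\dots,d-1\}$ is \emph{$u$-free on $L$} if the exponent vectors supported on $B$, with all entries less than $u$, are independent on $L$.

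\begin{lemma}\label{lem:density}
Let $L\subseteq V$ saturate $V$, and let $B$ be $M$-free on $L$. For $\Lambda\le s\le d$,
\[
\sum_{j\in B,\ j\ge s}\frac1j\le\rho\Big(1+\ln\frac ds\Big),\qquad\text{where}\quad \rho=(1+o(1))\frac{\ell(L)+C_0}{(1-R)\Lambda}
\]
and $C_0\ge1$ is a constant.
\end{lemma}
\begin{proof}
Build a $d^2$-free set $A$ greedily, scanning $j=0,\dots,d-1$ in order. Apply Lemma~\ref{lem:count} to the box $\cD$ of exponents less than $d^2$ on $A$, with $z=e^{-1/d}$. On each set $\{f\in L:f(a)=c\}$, (J3) writes $J_j$ as a fixed polynomial plus a multiple of $(x-a)^{j+1}$. Expanding the monomials, we may take $D_a(r)=|L(a)|\sum_{\bm e\in\cD}(r-\sum_j(j+1)e_j)^+$. Summing the geometric series gives
\[
\sum_{j\in A}\ln\frac{1-z^{j+1}}{1-z^{j+R}}\le\ell(L)+O(1).
\]
Since $1/(e^v-1)\ge1/v-1/2$, the $j$-th term is at least $(1-R)\big(\frac1{j+1}-\frac1{2d}\big)$. Thus
\begin{equation}\label{eq:harm}
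\sum_{j\in A}\frac1{j+1}\le\frac{\ell(L)+O(1)}{1-R}.
\end{equation}

Let $h_u$ be the $\K$-dimension of the space of functions on $L$ given by polynomials of degree at most $dM$ in $f^{[0]},\dots,f^{[u-1]}$. For $u\le d$ we may use $J_0,\dots,J_{u-1}$ instead, by (J1). Put $a_u=|A\cap[0,u)|$.

Each $J_j$ with $j\notin A$ satisfies on $L$ an equation of positive degree less than $d^2$. Its coefficients are polynomials in the earlier variables of $A$, with exponents less than $d^2$, and its leading coefficient $c_j$ is not identically zero on $L$. Multiplication by $\prod_{j<u,\,j\notin A}c_j^{dM}$ is injective on the space above, because $V$ is irreducible and saturated and all degrees are below $M^2$. After this multiplication, the equations reduce the exponents outside $A$ to less than $d^2$, while those in $A$ stay below $2d^4M$. Therefore
\[
\ln h_u\le a_u\ln M+O(u\Lambda)\qquad(1\le u\le d).
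\]

We also have $h_{tu}\le h_u^t$. To see this, take indeterminates $x_1,\dots,x_t$, each repeated $u$ times, and form the $tu$ successive divided differences of $f$ on these nodes. They are linear combinations of the $f^{[j]}(x_i)$, $j<u$, over $\F_q(x_1,\dots,x_t)$. So their monomials of degree at most $dM$ have rank at most $h_u^t$ on $L$. They are also polynomials in the $x_i$. Setting every $x_i=x$ turns them into $f^{[0]},\dots,f^{[tu-1]}$ and cannot increase the rank.

For integers $u,v\in[1,d]$ it follows that $M^{|B\cap[0,v)|}\le h_v\le h_u^{\lceil v/u\rceil}$. Hence $|B\cap[0,v)|\le(v+u)(a_u/u+C/\Lambda)$ for a constant $C$. For real $u\in[1,d]$, define the nonincreasing function $\varrho(u)=C/\Lambda+\min_{1\le i\le u}a_i/i$. Then $|B\cap[0,v]|\le(1+2/\Lambda)\,v\varrho(v/\Lambda)$ for real $v\in[\Lambda,d]$. Partial summation and the monotonicity of $\varrho$ give
\[
\sum_{j\in B,\ j\ge s}\frac1j\le\Big(1+\frac2\Lambda\Big)\Big(\varrho(d/\Lambda)+\int_{s/\Lambda}^{d/\Lambda}\varrho(u)\frac{du}u\Big)
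\le\Big(1+\frac2\Lambda\Big)\frac{1+\ln(d/s)}{\ln(d/\Lambda)}\int_1^d\varrho(u)\frac{du}u .
\]
The last integral is at most $\sum_{u\le d}a_u/u^2+O(1)\le\sum_{j\in A}\frac1{j+1}+O(1)$. Now apply \eqref{eq:harm}.
\end{proof}

The next lemma is the algebraic core of the proof.

\begin{lemma}\label{lem:weights}
To each variety $V$ that meets $\cP_k$ one can assign finite measures $\lambda_a$ on $\F_q$, $a\in\cA$, with the following property. If $L\subseteq V$ saturates $V$, and $\rho$ is as in Lemma~\ref{lem:density}, then
\begin{align}
\textstyle\sum_a\ln\lambda_a(L(a))&\ge-2,\label{eq:lower}\\
\ln\lambda_a(T)&\le R\rho\,(\ln|T|+9\ln\Lambda)+\ln\lceil|T|/t_0\rceil\quad\text{for all nonempty }T\subseteq\F_q.\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
Let $\cP=\cP_k\cap V$, $\beta=1/(n^2M)$ and $z=e^{-\beta}$. We use twice the following fact, obtained by summing a geometric series. If a distribution on vectors of nonnegative integers satisfies $\Pr\{\bm e+\bm1_j\}\le z^w\Pr\{\bm e\}$ for all $\bm e$, then for every integer $u\ge0$,
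\begin{equation}\label{eq:geom}
\E(e_j-u)^+\le\Pr\{e_j\ge u\}/(\beta w).
\end{equation}

\emph{Step 1: The measures.} For a vector $\bm w$ of positive weights, let $Z(L,\bm w)$ be the maximum of $\sum_{\bm e\in\cD}z^{\bm w\cdot\bm e}$ over the sets $\cD$ independent on $L$. The greedy choice, in a monomial order that refines the weight, attains the maximum. It gives a set that is closed downward. Let $w^R_j=j+R$.

Fix $a$, and put $\tau=x-a$ and $\zeta_j=\tau^jf^{[j]}$. Let $D_a(L,r)$ be the dimension of the $\F_q$-algebra of functions $L\to\F_q[x]/(\tau^r)$ generated by $\tau,\zeta_0,\dots,\zeta_{d-1}$. Put $Z_a(L)=\langle D_a(L,\cdot)\rangle$, which is monotone in $L$. The algebra contains the indicator of each event $f(a)=c$, namely a high $p$-power of a Lagrange polynomial in $\zeta_0$. So, with $\cP_T=\{f\in\cP:f(a)\in T\}$, the formula
\[
\lambda_a(T)=Z_a(\cP_T)/Z(\cP,\bm w^R)
\]
defines a measure. By saturation, monomials of degree at most $M^2$ that are independent on $\cP$ are independent on $L$. The other monomials contribute at most $z^{RM^2/2}(1-z^{R/2})^{-d}\le1/n$. Hence $Z(\cP,\bm w^R)\le(1+1/n)Z(L,\bm w^R)$. By (J1), Lemma~\ref{lem:count} applies with $D_a=D_a(L,\cdot)$, and \eqref{eq:lower} follows.

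\emph{Step 2: A local bound.} By splitting $T$ into parts, it suffices to prove \eqref{eq:upper} for $t=|T|\le t_0$. We may assume $\cP_T\neq\emptyset$. Let $s=\lceil d/(t\Lambda^8)\rceil$, so that $\Lambda^2\le s\le d$. Define weights $w_j=j+1$ for $j<s$ and $w_j=j$ for $j\ge s$. We claim that
\begin{equation}\label{eq:local}
Z_a(\cP_T)\le(1+O(\Lambda^{-4}))\,Z(\cP,\bm w).
\end{equation}

Let $\cF_u$ be the $\K$-span of the monomials of $\bm w$-weight at most $u$, as functions on $\cP_T$, and let $h(u)=\dim\cF_u$. Then $(1-z)\sum_uh(u)z^u=Z(\cP_T,\bm w)\le Z(\cP,\bm w)$. The weights are nondecreasing, so $f^{[j]}\in\cF_{w_j}$ by (J1).

Say that a function has \emph{excess} $\chi$ if it is a finite sum $\sum_{u\ge0}\tau^ug_u$, where each $g_u$ takes values in $\F_q[x]$ and lies in $\cF_{u+\chi}$. Excesses add under multiplication. The $\F_q[x]$-valued elements of $\cF_u$ form a free module of rank $h(u)$. Filtering by the first index $u$ in the sum therefore shows that
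\begin{equation}\label{eq:excess}
\dim_{\F_q}\{\text{functions of excess }\chi\text{, reduced modulo }\tau^r\}\le\sum_{0\le u<r}h(u+\chi).
\end{equation}

Put $\eta_j=\sum_{i\le j}(-1)^i\zeta_i$. Taylor's formula gives $\eta_j\equiv f(a)\pmod{\tau^{j+1}}$; this is the relation used in~\cite{BCPZZ}. Each $\eta_j$ has excess $1$, while $\tau$ and the $\zeta_j$ with $j\ge s$ have excess $0$. For $j<s$, let $Q_j$ be the largest power of $p$ such that $v_j=Q_j(j+1)\le d$. Let $\pi_j$ be the polynomial of degree less than $t$ with $\pi_j(c)=c^{Q_j}$ on $T$. Define
\[
G_j=\eta_j^{Q_j}-\pi_j(\eta_{d-1})\quad(j<s),\qquad G_s=\prod_{c\in T}(\eta_{d-1}-c).
\]
Since $Q_j$ is a power of the characteristic, $\tau^{v_j}$ divides $G_j$ on $\cP_T$. Also $\tau^d$ divides $G_s$. So all these functions are divisible by $\tau^v$, where $v=\lceil d/p\rceil$.

Each of them has excess $t$. For $G_s$ this is clear. For $j<s$, expand $\pi_j(\eta_{d-1})=\sum_u\tau^ug_u$ with excess $t$. Then $\eta_j^{Q_j}-\sum_{u<v_j}\tau^ug_u$ lies in $\cF_{v_j+t}$ and is divisible by $\tau^{v_j}$, which gives the required expansion of $G_j$.

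Let $\mathcal E$ be the $\F_q[\tau,\zeta_s,\dots,\zeta_{d-1}]$-module generated by the products $\eta_{d-1}^{\,i}\prod_{j<s}\eta_j^{i_j}$ with $i<t$ and $i_j<Q_j$. Its elements have excess $2d^2$. Reduce the powers of $\eta_j$, $j<s$, by means of $G_j$, and then those of $\eta_{d-1}$ by means of $G_s$. This shows that the algebra generated by $\tau$ and all the $\zeta_j$ equals $\sum_{\bm i}G^{\bm i}\mathcal E$, where $G^{\bm i}=\prod_{j\le s}G_j^{i_j}$.

Order the vectors $\bm i$ by total degree and then lexicographically. Let $\nu(\bm i,r)$ be the dimension of the quotient of $\sum_{\bm i'\le\bm i}G^{\bm i'}\mathcal E$ by $\sum_{\bm i'<\bm i}G^{\bm i'}\mathcal E$, both reduced modulo $\tau^r$. Then $\sum_{\bm i}\nu(\bm i,r)=D_a(\cP_T,r)$. Multiplication by $G_j$ maps the quotient for $(\bm i,r)$ onto the quotient for $(\bm i+\bm1_j,r+v)$, so $\nu(\bm i+\bm1_j,r+v)\le\nu(\bm i,r)$.

Give $\bm i$ the probability $\langle\nu(\bm i,\cdot)\rangle/Z_a(\cP_T)$. By \eqref{eq:geom}, $\E i_j\le p/(\beta d)$. By Markov's inequality, the total degree of $\bm i$ is at most $i_*=\Lambda^4p(s+1)/(\beta d)$ with probability at least $1-\Lambda^{-4}$. For such $\bm i$, the elements of $G^{\bm i}\mathcal E$ have excess $\chi=\lceil ti_*\rceil+2d^2$. Now \eqref{eq:excess} gives
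\[
(1-\Lambda^{-4})Z_a(\cP_T)\le(1-z)\sum_{u\ge0}h(u+\chi)z^u\le e^{\beta\chi}Z(\cP,\bm w).
\]
Since $t(s+1)\le2d/\Lambda^8$, we have $\beta\chi=O(\Lambda^{-4})$. This proves \eqref{eq:local}.

\emph{Step 3: Changing the weights.} Let $\cD$ be a downward closed set that attains $Z(\cP,\bm w)$, and give $\bm e\in\cD$ a probability proportional to $z^{\bm w\cdot\bm e}$. Since $\bm w^R\cdot\bm e\le\bm w\cdot\bm e+R\sum_{j\ge s}e_j$, Jensen's inequality and \eqref{eq:geom} give
\[
\ln\frac{Z(\cP,\bm w)}{Z(\cP,\bm w^R)}\le R\beta\sum_{j\ge s}\E e_j\le\beta dM+R\,\E\sum_{j\ge s:\ e_j\ge M}\frac1j .
\]
For each $\bm e\in\cD$, the set $\{j:e_j\ge M\}$ is $M$-free on $\cP$, and hence on $L$. By Lemma~\ref{lem:density}, the right side is at most $1/n+R\rho(1+\ln t+8\ln\Lambda)$. Combining this with \eqref{eq:local} and $\rho=\Omega(1/\Lambda)$ proves \eqref{eq:upper}.
\end{proof}

\subsection{A Variety That Barely Depends on the Noise}
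Let $F$ have any distribution on $\cP_k$. Let $T_a\subseteq\F_q$ be fixed sets, and let $S_a$ be random sets with $F(a)\in S_a\subseteq T_a$. Assume that, given $F$, the $S_a$ are independent and each takes $n^{O(1)}$ values. Replace each $S_a$ by $T_a$ independently with probability $\epsilon_0$, and call the result $\tilde S=(\tilde S_a)$. Define the list
\[
L=\{f\in\cP_k:f(a)\in\tilde S_a\text{ for all }a\}.
\]
The small perturbation plays the same part as in Montanari's pinning argument~\cite{Montanari}.

\begin{lemma}\label{lem:stable}
For some $\epsilon_0\le\Lambda^{-4}$, there is a random variety $V$ that contains $F$, is saturated by $L$, and satisfies $H(V|F)+H(V|\tilde S)=O(n/\Lambda^{13})$.
\end{lemma}
\begin{proof}
We use B\'ezout's inequality~\cite{Heintz}: a hypersurface of degree at most $D$ that does not contain a variety $V_0$ meets it in components of dimension $\dim V_0-1$, whose degrees sum to at most $D\deg V_0$. Give a variety $V_0$ the \emph{mass} $(2M^2)^{\dim V_0}\deg V_0$.

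We claim that the maximal saturated subvarieties of $V_0$ have total mass at most that of $V_0$, and at most half of it if $V_0$ is not saturated. Only the latter case needs proof. Some polynomial of degree at most $M^2$ then vanishes on $L\cap V_0$ but not on $V_0$. It vanishes on every saturated subvariety of $V_0$. Its zeros in $V_0$ form components with at most half the mass of $V_0$ in total, and the claim follows by induction on the dimension.

Let $\Phi(L)$ be the total mass of the maximal saturated varieties that contain $F$. The point $F$ is itself saturated, so $1\le\Phi(L)\le(2M^2)^d$. Choose $V$ among these varieties with probability proportional to mass. There are at most $(2M^2)^d$ maximal saturated varieties altogether, so $H(V|\tilde S)=O(d\Lambda^2)$.

Suppose that $F\in L'\subseteq L$, and that a fraction $\alpha$ of the mass $\Phi(L)$ is carried by varieties not saturated by $L'$. The others remain maximal for $L'$. The claim gives $\Phi(L')\le(1-\alpha/2)\Phi(L)$. Hence the laws of $V$ for the two lists are at total variation distance at most $\alpha\le2\ln(\Phi(L)/\Phi(L'))$.

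Let $V^a$ be drawn in the same way after replacing $\tilde S_a$ by $T_a$, and couple it optimally with $V$. The derivative of $\E\ln\Phi(L)$ with respect to $\epsilon_0$ is the sum over $a$ of the mean increase of $\ln\Phi$ when $S_a$ is replaced by $T_a$. By the mean value theorem, some $\epsilon_0\le\Lambda^{-4}$ therefore satisfies
\[
\sum_a\Pr\{V\ne V^a\}\le2\Lambda^4d\ln(2M^2)=O(n/\Lambda^{14}).
\]
Write $\tilde S_{\sim a}$ for the sets other than $\tilde S_a$. Given $(F,\tilde S_{\sim a})$, the variety $V^a$ is independent of $\tilde S_a$. Consequently,
\[
I(V;\tilde S_a|F,\tilde S_{\sim a})\le I(V;\tilde S_a|V^a,F,\tilde S_{\sim a})\le H_b(\Pr\{V\ne V^a\})+O(\Lambda)\Pr\{V\ne V^a\}.
\]
By conditional independence of the sets, the sum of the left sides is at least $I(V;\tilde S|F)$. By concavity of $H_b$, the sum of the right sides is $O(n/\Lambda^{13})$. Finally, $H(V|F)\le I(V;\tilde S|F)+H(V|\tilde S)$.
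\end{proof}

We record two consequences. Let $\mu_a$ be the restriction of $\lambda_a$ to $T_a$, normalized to a probability distribution. It depends on the random experiment only through $V$. Lemma~\ref{lem:weights}, applied to $L\cap V$, gives
\begin{equation}\label{eq:budget}
\sum_a\ln\frac1{\mu_a(\tilde S_a)}\le2+\sum_a\Big(R\rho\,(\ln|T_a|+9\ln\Lambda)+\ln\lceil|T_a|/t_0\rceil\Big),
\end{equation}
where $\rho$ may be computed with $\frac1n\sum_a\ln|\tilde S_a|$ in place of $\ell(L\cap V)$.

Second, let $\xi_a$ be random variables that are independent given $F$. Let $\xi'_a$ have the same law as $\xi_a$ given $F$, and be independent of $V$ given $F$. Since $\sum_aI(V;\xi_a|F)\le H(V|F)$, the Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:decouple}
\sum_a\big|\E g_a(F,V,\xi_a)-\E g_a(F,V,\xi'_a)\big|=O(n/\Lambda^5)\qquad\text{whenever }|g_a|=O(\Lambda).
\end{equation}

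\subsection{Equivocation and Distance Spectrum}
We now fix a labeling with $m=\Theta(\Lambda)$. For a distribution $\nu$ of $F$, let $\nu_a$ be the law of $F(a)$, let $Y_a$ be the block of $m$ outputs at $a$, and let $\bm Y=(Y_a)$. Put
\[
\mathcal H(\nu)=H(F|\bm Y),\qquad\bar H(\nu)=\frac1n\sum_aH(F(a)|Y_a),\qquad\bar I(\nu)=\frac1n\sum_aI(F(a);Y_a).
\]
We use the bounded differences inequality in two forms~\cite{BLM}. Let $g$ be a function of $N$ independent variables that changes by at most $b$ when one variable changes. Then $\Pr\{g\ge\E g+u\}\le e^{-2u^2/(Nb^2)}$. Moreover, under any law at divergence $D$ from the product law, the mean of $g$ is at most $\E g+b\sqrt{ND/2}$. If the channel has finitely many outputs and positive transition probabilities, then $\bm y\mapsto-\ln\nu(f|\bm y)$ is such a function with $b=O(1)$, where $\nu(\cdot|\bm y)$ is the posterior.

\begin{lemma}\label{lem:step}
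Let the channel have finitely many outputs and positive transition probabilities. Suppose that $\nu_a$ is supported on $T_a$, and let $\theta=\frac1n\sum_a\ln|T_a|$. There is a random variety $V$ such that the conditional law $\nu_V$ of $F$ given $V$ satisfies
\begin{align}
\mathcal H(\nu)&\le\E\mathcal H(\nu_V)+o(N),\label{eq:stepH}\\
\E\bar I(\nu_V)&\le\frac R{1-R}\cdot\frac{\theta\,\bar H(\nu)}\Lambda+\ln\frac qn+o(\Lambda).\label{eq:stepI}
\end{align}
The error terms are uniform in $\nu$ and in the labeling.
\end{lemma}
\begin{proof}
Let $W_a(\cdot|c)$ be the law of $Y_a$ when $F(a)=c$. Put $U_a=\lceil-\ln W_a(Y_a|F(a))\rceil$ and $U'_a=\lceil-\ln\nu_a(F(a))\rceil$. Take $V$ from Lemma~\ref{lem:stable}, with
\[
S_a=\{c\in T_a:W_a(Y_a|c)\ge e^{-U_a},\ \nu_a(c)\ge e^{-U'_a}\}.
\]

The nonnegative integers $U_a$ and $U'_a$ have mean $O(\Lambda)$, and so have entropy $O(\ln\Lambda)$. Hence $H(V|\bm Y)\le H(\tilde S|\bm Y)+H(V|\tilde S)=o(N)$. Also $H(F|\bm Y,V)\le\E[-\ln\nu_V(F|\bm Y)]$. The law of $\bm Y$ given $(F,V)$ is at mean divergence $I(V;\bm Y|F)=o(n)$ from its product law given $F$. By bounded differences, the last expectation is at most $\E\mathcal H(\nu_V)+o(N)$. This proves \eqref{eq:stepH}.

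Given $Y_a$, each element of $S_a$ is at least $e^{-2}$ times as probable as $F(a)$. Thus $\E\ln|\tilde S_a|\le H(F(a)|Y_a)+O(1)$. So the mean of the right side of \eqref{eq:budget} is at most $n$ times the right side of \eqref{eq:stepI}. For the left side, the definition of $S_a$ gives
\[
\ln\frac1{\mu_a(S_a)}\ge\ln\frac{W_a(Y_a|F(a))}{\sum_c\mu_a(c)W_a(Y_a|c)}-1 .
\]
The logarithm on the right is $O(\Lambda)$ in absolute value, so passing from $S_a$ to $\tilde S_a$ costs $O(\epsilon_0\Lambda)$ on average. By \eqref{eq:decouple}, we may replace $Y_a$ by a fresh output $Y'_a$ at a total cost of $o(n)$. The mean of the logarithm is then at least $I(F(a);Y'_a|V)$, because its denominator is an output distribution determined by $V$. These informations sum to $n\E\bar I(\nu_V)$.
\end{proof}

The same argument bounds the number of codewords in short lists.

\begin{lemma}\label{lem:list}
Let $L_0\subseteq\cP_k$ satisfy $1\le|L_0(a)|\le e^\theta$ for all $a$, where $\ln\Lambda\le\theta\le\Lambda/2$. Then $\ln|L_0|=O(n\theta\sqrt{\theta/\Lambda})$.
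\end{lemma}
\begin{proof}
Let $F$ be uniform on $L_0$, let $T_a=L_0(a)$, and let $\alpha=\sqrt{\theta/\Lambda}$. Independently for each $a$, set $S_a=\{F(a)\}$ with probability $\alpha$, and $S_a=T_a$ otherwise. Take $V$ from Lemma~\ref{lem:stable}. Let $\xi_a$ indicate that the first choice was made and was not undone by the perturbation. Here $\rho=O(\theta/\Lambda)$ and $|T_a|\le t_0$, so \eqref{eq:budget} gives
\[
\sum_{a:\ \xi_a=1}\ln\frac1{\mu_a(F(a))}=O(n\theta^2/\Lambda).
\]
This remains true if we mix each $\mu_a$ with the uniform law on $T_a$, giving the latter weight $1/n$. The logarithms are then $O(\Lambda)$, and \eqref{eq:decouple} yields $\alpha\sum_aH(F(a)|V)=O(n\theta^2/\Lambda)$. Also $H(V)\le H(\tilde S)+H(V|\tilde S)=O(n\alpha\theta)$, since $\ln(1/\alpha)\le\theta$. Therefore $\ln|L_0|\le H(V)+\sum_aH(F(a)|V)=O(n\alpha\theta)$.
\end{proof}

To pass from equivocation to FER, the receiver holds back some outputs. Let $W$ have finitely many outputs and pairwise distinct rows, and let $\bar W$ be the average of its rows. Discard the outputs that never occur. The channel $W_\eta=(1-\eta)W+\eta\bar W$ then has positive transition probabilities for $0<\eta<1$.

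\begin{lemma}\label{lem:fer}
For fixed $W$ and $\eta$, there are $\epsilon,\gamma>0$ with the following property. Let $\nu$ be uniform on a set $\mathcal C_0\subseteq\cP_k$, and let $\bm Y'$ and $\nu(\cdot|\bm Y')$ be the output and the posterior for $W_\eta$. Some decoder for $W$ has error probability at most $e^{-\gamma n}$ for every $f\in\mathcal C_0$ that satisfies
\begin{equation}\label{eq:good}
\E[-\ln\nu(f|\bm Y')\mid F=f]\le\epsilon N .
\end{equation}
\end{lemma}
\begin{proof}
The decoder sets each output aside with probability $\eta$ and replaces it by a sample from $\bar W$. This produces $\bm Y'$. It lists the at most $e^{2\epsilon N}$ messages with posterior probability at least $e^{-2\epsilon N}$. It then chooses from the list by the likelihood of the outputs set aside. By \eqref{eq:good} and bounded differences, the list misses $f$ with probability $e^{-\Omega(N)}$.

Given $f$ and $\bm Y'$, the positions are set aside independently, each with probability at least $\eta/|\cX|$, and their outputs are fresh outputs of $W$. By the Bhattacharyya bound, a codeword at distance $w$ from that of $f$ is at least as likely as $f$ with probability at most $e^{-\gamma_0w}$, for a constant $\gamma_0>0$.

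Let $A_w$ be the number of codewords at distance $w$ from that of $f$. We claim that $A_w\le e^{\gamma_0w/2}$ for $n-k<w\le\sigma N$, where $\sigma>0$ is a constant. Fix a constant $s\ge2/(1-R)$ so large that $nH_b(1/s)\le\gamma_0(n-k)/4$, and put $\omega=sw/n\ge2$. A codeword at distance $w$ has fewer than $n/s$ labels at distance more than $\omega$ from those of $f$. There are at most $e^{\gamma_0w/4}$ choices of $\lfloor n/s\rfloor$ points that include these. Delete the chosen points. At each remaining point the codeword has at most $e^\theta$ possible values, where $\theta=\omega\ln(e|\cX|m/\omega)$. For small $\sigma$, Lemma~\ref{lem:list} applies to the punctured code. It bounds the logarithm of the number of such codewords by
\[
O\big(sw\sqrt{\omega/m}\,\ln^{3/2}(e|\cX|m/\omega)\big).
\]
Since $\omega/m\le s\sigma$, this is at most $\gamma_0w/4$ for small $\sigma$, which proves the claim.

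With $\epsilon=\gamma_0\sigma/4$, the error probability is at most
\[
e^{-\Omega(N)}+e^{2\epsilon N-\gamma_0\sigma N}+\sum_{w>n-k}e^{-\gamma_0w/2}=e^{-\Omega(n)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Quantize the channel to finitely many outputs, and choose $\eta>0$, so that $R<I(X;Y)/H(X)$ still holds for $W_\eta$. All entropies below refer to $W_\eta$. The inequality is equivalent to
\[
\frac1{H(X|Y)}-\frac1{H(X)}>\frac R{(1-R)H(X)} .
\]
Fix $\kappa>\kappa'$ strictly between the two sides. For small $\delta$, the left side exceeds $\kappa$ for every input distribution within $2\delta$ of $P$. Conditions 1) and 2), together with $n\le q\le2^m$, give $m=\Theta(\Lambda)$. For small $\delta$ and large $n$ they also give $\frac k{n-k}\cdot\frac m\Lambda\le\kappa'$. Take $\epsilon$ from Lemma~\ref{lem:fer}; it can be chosen uniformly for all small $\delta$.

Let $\mathcal C_0$ consist of the messages whose codewords have a fraction of ones within $2\delta$ of $P$. Any $k$ values of a uniform message are independent and uniform. Split $\cA$ into $\lceil n/k\rceil$ groups of at most $k$ points, and apply Hoeffding's inequality to each. By condition 3), $\mathcal C_0$ contains all but a fraction $e^{-\Omega(n)}$ of the messages. We show that, for small $\delta$ and large $n$,
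\begin{equation}\label{eq:weak}
\mathcal H(\nu)\le\epsilon N/2\qquad\text{for every distribution }\nu\text{ on }\mathcal C_0 .
\end{equation}

Suppose that $\nu_a$ is supported on $T_a$, and put $u=\frac1N\sum_a\ln|T_a|\le1$. Choose one of the $N$ positions uniformly. Let $X'$ be the bit sent there and $Y'$ its output. Let $E$ consist of the position and the preceding bits of the same label. Then $\Pr\{X'=1\}$ is within $2\delta$ of $P$. By the chain rule and the injectivity of the labeling, $H(X'|E)\le u$ and $\bar H(\nu)\le mH(X'|E,Y')$. Lemma~\ref{lem:recip} now gives
\begin{equation}\label{eq:single}
\bar H(\nu)\le\frac{mu}{1+\kappa u}.
\end{equation}

Take $V$ from Lemma~\ref{lem:step}. Condition $\nu_V$ further on the $n$ integers $\lfloor-\ln(\nu_V)_a(F(a))\rfloor$, whose total entropy is $O(n\ln\Lambda)$. This gives a random distribution $\nu'$ on $\mathcal C_0$ with
\begin{equation}\label{eq:iterate}
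\mathcal H(\nu)\le\E\mathcal H(\nu')+o(N).
\end{equation}
Its marginals are supported on the corresponding level sets $T'_a$, and $\E\ln|T'_a|\le H(F(a)|V)+1$. Put $u'=\frac1N\sum_a\ln|T'_a|$. Conditioning reduces entropy, so $\E\bar H(\nu_V)\le\bar H(\nu)$. By \eqref{eq:stepI}, \eqref{eq:single} and $\ln(q/n)\le\delta m$,
\[
\E u'\le\frac{\bar H(\nu)+\E\bar I(\nu_V)+1}m\le u\,\frac{1+\kappa'u}{1+\kappa u}+2\delta\le u-c_0u^2+2\delta,
\qquad c_0=\frac{\kappa-\kappa'}{1+\kappa}.
\]

Start with $T_a=\F_q$ and repeat this step on each resulting distribution. By Jensen's inequality, the successive values satisfy $\E u_{i+1}\le\E u_i-c_0(\E u_i)^2+2\delta$. If $\delta\le c_0\epsilon^2/64$, then $\E u_i\le\epsilon/4$ for some $i\le\lceil32/(c_0\epsilon^2)\rceil$. The equivocation at that stage is at most $u_iN$. Applying \eqref{eq:iterate} a bounded number of times proves \eqref{eq:weak}.

Finally, let $\nu$ be uniform on $\mathcal C_0$, and let $\mathcal B$ be the set of messages in $\mathcal C_0$ that violate \eqref{eq:good}. Suppose that $\mathcal B\neq\emptyset$, and let $\nu_{\mathcal B}$ be uniform on it. Then
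\[
\epsilon N<\E[-\ln\nu(F|\bm Y')\mid F\in\mathcal B]=\mathcal H(\nu_{\mathcal B})+\E[-\ln\nu(\mathcal B|\bm Y')\mid F\in\mathcal B]\le\frac{\epsilon N}2-\ln\nu(\mathcal B),
\]
by \eqref{eq:weak} and Jensen's inequality. So $\nu(\mathcal B)\le e^{-\epsilon N/2}$. By Lemma~\ref{lem:fer}, some decoder has average error probability $e^{-\Omega(n)}$, and the ML decoder does at least as well. This proves Theorem~\ref{thm:main}.

Two choices of the labeling deserve a separate statement.

\begin{theorem}\label{thm:special}
Let $W$ be any binary-input memoryless channel.
\begin{enumerate}
\item Let $R>0$ be less than its symmetric capacity in bits. There are $\delta,\gamma>0$ such that, for large $n$, every RS code over $\F_{2^m}$ with $n\ge2^{(1-\delta)m}$ and $k=\lceil Rn\rceil$ has $\mathrm{FER}\le e^{-\gamma n}$ under every labeling by bijections $\F_{2^m}\to\{0,1\}^m$. This includes all multipliers, shifts and bases.
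\item Let $P\in(0,1)$ achieve the Shannon capacity $C>0$, in nats. Let $q$ be the largest power of two not exceeding $\binom m{\lfloor Pm\rfloor}$. Label $\F_q$, in any order, by the lexicographically first $q$ words of length $m$ and weight $\lfloor Pm\rfloor$. For $0<R<C/H_b(P)$, the RS codes with $n=q-1$ and $k=\lceil Rn\rceil$ have $\mathrm{FER}\le e^{-\Omega(n)}$, and their rates tend to $RH_b(P)$ nats per channel use.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1), exactly half of the label bits are ones and $\ln q=m\ln2$. In part 2), $(\ln q)/m\to H_b(P)$. Theorem~\ref{thm:main} applies in both cases.
\end{proof}

The proof in~\cite{ZM} takes $m=\lceil\log_2(n+1)\rceil$ for binary inputs. So part 1) covers every member of that ensemble, including the original RS code with no shift.

\section{Other Alphabets and Lengths}
\subsection{Prime Input Alphabets}
Call a channel with inputs in $\F_p$ and finitely many outputs \emph{symmetric} if the additive group of $\F_p$ acts on the outputs so that $W(y+b|b)=W(y|0)$. Let $C$ be its mutual information under the uniform input, divided by $\ln p$.

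\begin{theorem}\label{thm:prime}
Let $p$ be prime, let $W$ be symmetric, and let $0<R<C$. There are $\delta,\gamma>0$ such that, for large $n$, every RS code over $\F_{p^m}$ with $n\ge p^{(1-\delta)m}$ and $k=\lceil Rn\rceil$ has $\mathrm{FER}\le e^{-\gamma n}$ under every labeling by $\F_p$-linear bijections $\F_{p^m}\to\F_p^m$.
\end{theorem}
\begin{proof}
The rows of $W$ are distinct, since $p$ is prime and $C>0$. Pass to a channel $W_\eta$, which is again symmetric, with $R<C$ preserved. For an $\F_p$-subspace $U\subseteq\cP_k$, let $\nu_U$ be uniform on $U$, and put $\theta(U)=\frac1n\sum_a\ln|U(a)|$. The labels of $U(a)$ form a linear code. Keeping only the outputs on an information set of it gives
\begin{equation}\label{eq:infoset}
\bar I(\nu_U)\ge C\theta(U),\qquad\bar H(\nu_U)\le(1-C)\theta(U).
\end{equation}

Apply Lemma~\ref{lem:step} to $\nu_U$ with $T_a=U(a)$. By symmetry, the family of sets $\tilde S_a-F(a)$ is independent of $F$. Saturation and mass are invariant under translation, so $V-F$ is also independent of $F$. Hence $H(V-F)=H(V|F)=o(n)$.

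Let $U'=\{g\in U:V+g=V\}$. This is a subgroup, and so a subspace. The law $\nu_V$ is invariant under $U'$, and the pair $(V,V-F)$ determines the coset $F+U'$. Thus $\nu_V$ is a mixture of translates of $\nu_{U'}$, and the mixing variable has mean entropy $o(n)$. From \eqref{eq:stepH} we obtain $\mathcal H(\nu_U)\le\E\mathcal H(\nu_{U'})+o(N)$. Concavity of mutual information gives $\bar I(\nu_{U'})\le\bar I(\nu_V)$. Using \eqref{eq:stepI}, \eqref{eq:infoset} and $\theta(U)\le\Lambda/(1-\delta)$, we find
\[
\E\theta(U')\le\frac{R(1-C)}{(1-R)C(1-\delta)}\,\theta(U)+O(\delta m)+o(m).
\]
For small $\delta$, the coefficient of $\theta(U)$ is bounded by a constant less than one. Let $\epsilon$ be as in Lemma~\ref{lem:fer}. Starting from $U=\cP_k$, a bounded number of steps gives $\mathcal H(\nu_{\cP_k})\le\epsilon N$ when $\delta$ is small. By symmetry, every message then satisfies \eqref{eq:good}, and Lemma~\ref{lem:fer} finishes the proof.
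\end{proof}

Any $p$-ary channel becomes symmetric if its output is quantized and a uniform shift, known to the receiver, is added to its input. So, for prime $p$, the coding theorem of~\cite{ZM} holds for every choice of multipliers and evaluation points, with only the shift left random.

\subsection{Limits of the Coding Theorem}
\begin{example}[Ternary inputs]\label{ex:ternary}
Let the channel have inputs $0,1,2$ and reveal only whether the input is zero. Its symmetric capacity is positive. Take $n=q=3^m=q_0^3$ and any fixed $R\in(0,1)$. Following~\cite{GR}, consider the monomials $x^{i+jq_0+lq_0^2}$ with $0\le i,j,l<\lfloor Rq_0\rfloor$. They have degree less than $k$, and their span, as functions on $\F_q$, is closed under $q_0$-th powers. So the messages with all values in $\F_{q_0}$ form an $\F_{q_0}$-space of dimension at least $(R^3-o(1))n$.

Almost every ternary word of length $m$ shares its support with at least $2^{0.6m}$ words, and $2^{0.6m}/q_0\to\infty$. We can therefore choose a bijective labeling that maps almost every additive coset of $\F_{q_0}$ to words with a common support. With probability tending to one, only $o(n)$ values of $F$ lie in the other cosets. Adding to $F$ any $\F_{q_0}$-valued message that vanishes at those points leaves the output unchanged. Hence the FER tends to one at every positive rate.
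\end{example}

\begin{example}[Shorter codes]\label{ex:short}
Let $q=2^m=q_0^2$ and $\cA=\F_{q_0}$, so that $n=\sqrt q$. Fix $\omega\in\F_q\setminus\F_{q_0}$. There are binary linear codes of length $m$ and dimension $m/2$ with covering radius $(\alpha+o(1))m$, where $H_b(\alpha)=\frac12\ln2$ and $\alpha\approx0.11$~\cite{Cohen}. Index the codewords of such a code, and also its coset leaders, by $\F_{q_0}$. Label $u+\omega v$ by the sum of leader $u$ and codeword $v$. This is a bijection.

Write $F=F_0+\omega F_1$, with $F_0$ and $F_1$ over $\F_{q_0}$. Given $F_1$, the polynomial $F_0$ carries at least $RN/2$ bits and is sent by words of relative weight at most $\alpha+o(1)$. On the binary symmetric channel with crossover probability $0.11$, such words convey less than $0.214N$ bits. By Fano's inequality, the FER does not vanish for $R\ge0.43$, although the capacity exceeds $0.5$ bits.
\end{example}

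\begin{example}[Decay of the FER]
Take the binary image of an original RS code in a basis that contains $1$. The codewords of $f$ and $f+1$ differ in exactly $n$ bits. On a binary symmetric channel with crossover probability $\varepsilon<1/2$, the FER is therefore at least $\varepsilon^n$. So the exponent in Theorem~\ref{thm:main} has the best possible order.
\end{example}

\section{Conclusions}
Under ML decoding, RS codes of nearly full length in fixed characteristic achieve the mutual information of every binary-input memoryless channel, for every labeling that satisfies the conditions of Theorem~\ref{thm:main}. Random multipliers and shifts are thus unnecessary for binary inputs, and labels of constant weight reach the Shannon capacity. For arbitrary labelings, neither the binary input nor the condition on the length can be dropped. This paper does not settle whether every linear binary image achieves capacity at length $n=\sqrt q$, or whether these rates can be reached with polynomial-time decoding.

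\end{document}
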